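# False Discovery Rate Control for Disjoint Convex Windows: Superlinear Critical Values and a Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $d$-dimensional form of multiple changepoint detection, in which one reports many non-overlapping convex windows that contain a change in the signal. We introduce Lean Packing Detection (LPD), a step-up procedure whose critical value at $k$ discoveries grows, for thin windows, like $k^d$ rather than $k$. LPD controls the false discovery rate in finite samples whenever the null $p$-values are valid and independent across non-overlapping windows.

We analyze its power in Gaussian white noise, with a fixed positive tolerance in the null hypotheses. Let $K$ changes occupy disjoint parallelepipeds of a common size, with aspect ratio $\rho$ and total volume $\phi\to0$, and with equal middle side lengths if $d\ge4$. For every $K$, the energy needed for about $K$ true discoveries is, including the leading constant,
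$$\big[2\log(1/\phi)+2(d-1)\log\min(\rho,1/\phi)\big]^{1/2}.$$
LPD attains this boundary adaptively, and the same boundary governs consistent estimation. If $\phi$ stays bounded away from zero, a bounded energy suffices however thin the parallelepipeds are. The main tool is a bound on the number of packings by convex bodies that does not depend on their shape. We do not give an efficient algorithm.

## 1 Introduction

The counterpart of a changepoint in an image or a volume is an edge: two neighbouring regions on which the signal takes different values. The edges of fibres, cracks and layers are long and thin, and one data set may hold very many of them. Finding them requires a search over location, size, shape and orientation, and the cost of that search decides which edges are detectable.

For sequences, Davis and Walther (2026) lower this cost by controlling the false discovery rate (FDR; Benjamini and Hochberg, 1995). Their method LBD-FDR evaluates local tests on the sparse family of Jang and Walther (2024) and combines them by the IndBH procedure of Nguyen and Fithian (2025). From a family $\mathcal T$ of windows, IndBH rejects any $k$ disjoint ones whose $p$-values are at most $\alpha k/|\mathcal T|$. Davis and Walther suggest IndBH as a basis for multiscale detection in any dimension, and they leave open the detection threshold when changes are numerous. We address both points for the task of finding most of the changes. For $d\ge2$ it turns out that a critical value linear in $k$ can be far too small.

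A heuristic example shows why. There are about $v^{-2}$ essentially different strips of width $v$ joining two opposite sides of the unit square, so the linear critical value is about $kv^2$. Under pure noise, about $pv^{-2}$ strips have a $p$-value below $p$. Disjoint strips, however, appear in the same order on both sides of the square. They form an increasing subsequence, so only about $p^{1/2}/v$ of the significant strips should be mutually disjoint (cf. Hammersley, 1972). This is negligible next to $k$ once $p\ll(kv)^2$, which suggests a critical value $k$ times larger. The underlying fact, that crowded thin bodies lose their freedom of orientation, goes back to Onsager (1949).

We next review the related literature. Detection of one geometric object is studied by Arias-Castro et al. (2005), Walther (2010) and Arias-Castro et al. (2011), and scale-dependent critical values are developed by Dümbgen and Spokoiny (2001). Kou and Walther (2022) allow many blocks but test the global null hypothesis. FDR control for clusters and scan statistics is treated by Perone Pacifico et al. (2004) and Siegmund et al. (2011). Mor Waknin and Shkolnisky (2026) use Benjamini–Hochberg thresholds to find rotated templates. Sharp FDR boundaries are known for independent coordinates (Arias-Castro and Chen, 2017; Abraham et al., 2024). We are not aware of earlier work in which disjointness of the discoveries reduces the exponent of the multiplicity.

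Our first result, Theorem 3.3, makes the heuristic rigorous for all convex shapes in every dimension. In a packing of volume fraction $\phi$, each body has at most $\phi^{-d}$ essentially different placements, up to a logarithmic factor. This leads to LPD and to its finite sample validity, which needs no parametric assumption.

We then turn to Gaussian white noise and null hypotheses with a fixed positive tolerance. We give a sufficient energy for edges whose sides are polytopes with boundedly many vertices, each filling a fixed fraction of the window. The signal may be arbitrary away from these edges. We prove a matching lower bound, as $\phi\to0$, for parallelepipeds with any ratios of side lengths if $d\le3$, and with equal middle side lengths otherwise. Finally, we show that unweighted IndBH on a sparse family at the correct scale can require a diverging energy where LPD requires a bounded one.

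## 2 The Statistical Setting

For the power analysis we observe
$$dY(x)=f(x)\,dx+d\xi(x),\qquad x\in[0,1]^d,$$
where $f\in L^2$ and $\xi$ is standard Gaussian white noise. The sample size is absorbed into $f$. We write $|\cdot|$ for volume or cardinality, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\bar\Phi$ for the standard normal tail. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

A *pair* $t=(W^+,W^-)$ consists of two convex bodies in $[0,1]^d$ with disjoint interiors, called its sides. Its *window* is $W_t=\operatorname{conv}(W^+\cup W^-)$ and its contrast is the unit vector
$$\psi_t=\Big\{\frac{|W^+||W^-|}{|W^+|+|W^-|}\Big\}^{1/2}\Big(\frac{1_{W^+}}{|W^+|}-\frac{1_{W^-}}{|W^-|}\Big).$$
Then $Z_t=\int\psi_t\,dY\sim N(\theta_t,1)$ with $\theta_t=\langle f,\psi_t\rangle$. For a tolerance $\theta_0\ge0$, we test
$$H_t:\ |\theta_t|\le\theta_0\qquad\text{using}\qquad p_t=\min\{1,\,2\bar\Phi(|Z_t|-\theta_0)\}.\tag{1}$$
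Rejecting $H_t$ asserts in particular that $f$ is not constant on $W_t$. The power results use a fixed $\theta_0>0$, which may be arbitrarily small. Without a tolerance, a single edge in dimension $d\ge2$ would supply unlimited disjoint true discoveries.

Two pairs *overlap* if the interiors of their windows meet. A *packing* is a finite collection of pairs of which no two overlap. A procedure reports a packing of $R$ pairs, of which $T$ are non-null. Its false discovery proportion is $\mathrm{FDP}=(R-T)/(R\vee1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$. Its *power* for $K$ targets is $E\{\min(T,K)\}/K$.

A pair is an *edge* of $f$ if $f$ is constant on each side, with different values. Its *energy* is $\mathcal E=|\theta_t|$. For $d=1$ and two adjacent segments, this is the usual energy of a changepoint. A pair is *$m$-regular* if each side is a polytope with at most $m$ vertices and volume at least $|W_t|/m$.

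By John (1948), the largest ellipsoid in a convex body $W$ satisfies
$$x+\Sigma^{1/2}\mathbb B\subset W\subset x+d\,\Sigma^{1/2}\mathbb B,$$
where $\mathbb B$ is the unit ball. We write $\Sigma_t$ for the matrix of $W_t$. If $a_1\ge\dots\ge a_d$ are the semi-axes, put $\omega(W)=\omega(\Sigma)=\prod_{i<j}a_i/a_j$, which measures the number of distinguishable orientations. The cost of finding $W$ as one of $k$ discoveries will be
$$h_k(W)=\ell+\min\{(d-1)\ell,\ \log\omega(W)\},\qquad \ell=\log_+\frac1{k|W|}.\tag{2}$$

We will use the following comparison. If $W$ contains a translate of $cG^{1/2}\mathbb B$ and lies in a translate of $CG^{1/2}\mathbb B$, then comparing widths gives $(c/d)^2G\preceq\Sigma\preceq C^2G$. Two bodies sandwiched in this way by the same $G$ have comparable volumes and semi-axes. Their values of $h_k$ therefore differ by a bounded amount, uniformly in $k$.

## 3 Lean Packing Detection and the False Discovery Rate

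We first choose the pairs to be tested, then count their packings, and finally use the count to calibrate the procedure. For positive definite matrices, write $A\approx B$ if $B/2\preceq A\preceq 2B$.

**Definition 3.1.** A countable family $\mathcal T$ of pairs, with repetitions allowed and with weights $w_t>0$, is *lean* if
$$\sum_{t:\ x\in W_t,\ \Sigma_t\approx A}w_t\le1\qquad\text{for every point } x \text{ and every positive definite } A.$$

This is an affine invariant version of the sparsity of the approximating sets of Walther (2010) and Jang and Walther (2024). It does not limit the total weight, since every location and shape has its own budget. One lean family approximates all regular pairs from the inside.

**Lemma 3.2.** There is a lean family with the following property. For every $m$-regular pair $(W^+,W^-)$ with window $W$, and every $0<\epsilon\le1/(30d)$, it contains a pair $t=(W_t^+,W_t^-)$ such that
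$$W_t^\pm\subset W^\pm,\qquad |W_t^\pm|\ge(1-2d\epsilon)|W^\pm|,\qquad w_t\ge\epsilon^{C(d,m)},$$
and $h_k(W_t)\le h_k(W)+C$ for all $k$.

The next theorem is the geometric core of the paper.

**Theorem 3.3 (Entropy of Convex Packings).** Let $\mathcal T$ be lean. Let $S$ be a measurable set with $0<|S|<\infty$, let $v>0$ and $\lambda\in(0,1]$, and put
$$\mathcal U=\{t\in\mathcal T:\ |W_t|\le v,\ |W_t\cap S|\ge\lambda v\}.$$
For an integer $k\ge1$, set $s=|S|/(\lambda^2kv)$. If $s<1$, then $\mathcal U$ contains no packing of size $k$. Otherwise
$$\sum_{\substack{\text{packings }\mathcal P\subset\mathcal U\\|\mathcal P|=k}}\ \prod_{t\in\mathcal P}w_t\ \le\ \{Cs^d\log^{2d}(es)\}^k.$$

With $S=[0,1]^d$ and $\lambda=1/2$, the bound per body is $(kv)^{-d}$ up to logarithms. Applying the case $k=1$ and ignoring disjointness gives only $v^{-d}/k$. Disjointness thus gains a factor $k^{d-1}$ per body. The proof is in Appendix A.

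To combine all sizes and shapes, define
$$u_k(W)=e^{-h_k(W)}\{1+h_k(W)\}^{-(4d+2)},$$
which is nondecreasing in the real parameter $k>0$.

**Proposition 3.4.** There is a constant $C_d$ such that, for every lean family, every integer $j\ge1$ and every real $k\ge j$,
$$\sum_{\substack{\text{packings }\mathcal P\subset\mathcal T\\|\mathcal P|=j}}\ \prod_{t\in\mathcal P}w_t\,u_k(W_t)\le(C_d\,k/j)^{(d+1)j}.$$

Fix $\alpha\in(0,1)$ and put $\gamma=\frac12\{\alpha/(2C_d)\}^{d+1}$. Borrowing the term from Nguyen and Fithian (2025), we call a packing $\mathcal P\subset\mathcal T$ a *certificate* if
$$p_t\le\gamma\,w_t\,u_{|\mathcal P|}(W_t)\qquad\text{for all }t\in\mathcal P.\tag{3}$$
*Lean Packing Detection* reports a largest certificate, with ties broken by a fixed enumeration. For thin windows the critical value in (3) is proportional to $(|\mathcal P||W_t|)^d$, up to logarithms.

**Theorem 3.5.** Let $\mathcal T$ be lean, with any null hypotheses and $p$-values attached to its members. Suppose that the null $p$-values are super-uniform, and that those in any packing are mutually independent. Then
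$$E\Big[\sup_{\text{certificates }\mathcal P}\mathrm{FDP}(\mathcal P)\Big]\le\alpha.$$
Moreover, the probability that some certificate of size at least $k$ has $\mathrm{FDP}\ge\alpha$ is at most $2^{-\alpha k}$.

*Proof.* Suppose a certificate has $j\ge1$ null members and $\mathrm{FDP}\ge x$, where $0<x\le1$. Its size is at most $j/x$, so its null members form a packing with $p_t\le\gamma w_tu_{j/x}(W_t)$. By independence, a union bound and Proposition 3.4, such a packing exists with probability at most
$$\{\gamma(C_d/x)^{d+1}\}^j=\Big\{\tfrac12\Big(\frac{\alpha}{2x}\Big)^{d+1}\Big\}^j.\tag{4}$$
For $x\ge\alpha/2$, the sum over $j\ge1$ is at most $\{\alpha/(2x)\}^{d+1}$. Integrating over $x$ bounds the expected supremum by $\alpha/2+\alpha/(2d)\le\alpha$. For the second claim take $x=\alpha$, so that (4) is at most $8^{-j}$, and sum over $j\ge\alpha k$. ∎

The assumption holds for (1). It also holds for independent observations with arbitrary distributions, if each $p_t$ comes from a permutation test on the observations interior to $W_t$. Because of the supremum, a certificate found by any heuristic search is valid too.

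In the white noise model with $\theta_0>0$, Bessel's inequality shows that a packing has at most $\|f\|^2/\theta_0^2$ non-null members. The second claim of the theorem then implies that a largest certificate exists almost surely.

## 4 Sufficient Detection Energy, Impossibility and Recovery

In this section LPD uses the family of Lemma 3.2 and the $p$-values (1), with fixed $\theta_0>0$. It is not told the number, sizes or shapes of the edges.

### 4.1 Sufficient Energy for Detection using LPD

**Theorem 4.1 (Power above the Boundary).** For $\eta\in(0,1/2)$ there is a constant $b=b(d,m,\alpha,\theta_0,\eta)$ such that the following holds. Let $K\ge1$, and let $f$ have a packing of $K$ $m$-regular edges whose windows $W_i$ and energies $\mathcal E_i$ satisfy
$$\mathcal E_i\ge\{2h_K(W_i)\}^{1/2}+b\qquad(i=1,\dots,K).\tag{5}$$
Then, with probability at least $1-\eta$, at least $(1-\eta)K$ of these edges can be matched to distinct reported pairs that overlap them. The power of LPD is at least $1-\alpha-2\eta$.

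Nothing is assumed about $f$ outside the $K$ edges, so undetectable changes elsewhere do no harm. If every window has volume at least $\phi/K$, then (5) follows from
$$\mathcal E_i\ge\{2d\log(1/\phi)\}^{1/2}+b,$$
which involves neither $K$ nor the shapes. In particular, a bounded energy suffices when $\phi$ is bounded away from zero.

### 4.2 Minimax Detection Boundary

Fix side lengths
$$\frac1{2d}\ge a_1\ge\dots\ge a_d>0,\qquad\text{with } a_2=\dots=a_{d-1}\text{ if }d\ge4.$$
This allows all ratios of side lengths when $d\le3$, and needles and plates in every dimension. Let $D=\operatorname{diag}(a_1,\dots,a_d)$ and $Q=[-\frac12,\frac12]^d$. Let $\mathcal M$ be the set of lower triangular matrices with unit diagonal and entries in $[-1,1]$.

A *brick* is a parallelepiped $W=z+MDQ$ with $z\in[\frac14,\frac34]^d$ and $M\in\mathcal M$. It lies in the unit cube. We regard it as the $2^d$-regular pair whose sides are the images of the halves $\{q_d\ge0\}$ and $\{q_d\le0\}$ of $Q$. Let $\mathcal F=\mathcal F(K,a,\mathcal E)$ consist of the signals
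$$f=\mathcal E\sum_{i=1}^K\psi_{W_i},$$
where $\mathcal E>0$ and $W_1,\dots,W_K$ is a packing of bricks. Put
$$v=\prod_ia_i,\quad \phi=Kv,\quad \rho=\frac{a_1}{a_d},\quad h=\log\frac1\phi+(d-1)\log\min\Big(\rho,\frac1\phi\Big).$$
Both $M$ and $M^{-1}$ have bounded norm, and $\prod_{i<j}a_i/a_j=\rho^{d-1}$. Hence every brick has $|h_K(W)-h|\le C$. Limits below are along arbitrary sequences $(K,a,\mathcal E)$, with $d,\alpha,\theta_0$ fixed.

**Theorem 4.2 (Detection Boundary).** Suppose $\phi\to0$.

1. If $\mathcal E-(2h)^{1/2}\to\infty$, then LPD has power at least $1-\alpha-o(1)$ uniformly over $\mathcal F$.
2. If $\mathcal E\le(2h)^{1/2}-2d(\log h)^{1/2}$, then every procedure that reports a packing of pairs and has $\mathrm{FDR}\le\alpha$ on $\mathcal F$ has power at most $\alpha+o(1)$ at some $f\in\mathcal F$. The procedure may be randomized and may know $K$, $a$ and $\mathcal E$.

The boundary has two phases. While $\rho\le1/\phi$, the search over orientations costs the full $(d-1)\log\rho$. Beyond that point, making the edges thinner costs nothing more.

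For $d=1$ and windows covering $\delta$ out of $n$ sampling units, the boundary reads $[2\log\{n/(K\delta)\}]^{1/2}$, and both $K$ and $\delta$ may grow polynomially. Our criterion asks for about $K$ true discoveries. The consistency theorem of Davis and Walther asks for every changepoint, which accounts for its additional term $(2\log K)^{1/2}$.

Counting true discoveries is a weak form of localization. The next result shows that the same boundary governs recovery of the signal itself, a problem that involves neither an error rate nor a tolerance.

**Theorem 4.3 (Recovery Boundary).** Suppose $\phi\to0$. The relative minimax risk
$$\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \frac{E\|\hat f-f\|^2}{\|f\|^2},$$
over estimators that may know $K$, $a$ and $\mathcal E$, tends to $0$ under the condition of Theorem 4.2(1). It tends to $1$ under the condition of Theorem 4.2(2).

### 4.3 Comparison with IndBH

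IndBH on the overlap graph rejects a pair exactly when it belongs to a packing $\mathcal P$ all of whose $p$-values are at most $\alpha|\mathcal P|/|\mathcal T|$ (Nguyen and Fithian, 2025, Section 3.1). We give it a sparse family at the correct scale.

**Proposition 4.4.** Let $d\ge2$, and fix $\kappa>0$ and $\eta\in(0,1)$. Suppose that $K\to\infty$, $\log(1/\phi)=o(\log K)$ and $\rho\ge K^\kappa$. Let $\mathcal T$ be a finite family such that

- all windows have volume in $(v/2,v]$;
- every brick contains one of the windows;
- $\mathcal T$ is lean for some common weight $w=K^{-o(1)}$.

If $\mathcal E\le(1-\eta)\{2(d-1)\log\rho\}^{1/2}$, then with probability tending to one, uniformly over $\mathcal F$, no packing of pairs rejected by IndBH has more than $K^{1-\eta^2\kappa/(4d)}$ members.

For example, take plates with $a_1=\dots=a_{d-1}=1/(2d)$ and a small fixed $\phi$, so that $\rho\asymp K$. IndBH then needs energy about $\{2(d-1)\log K\}^{1/2}$ to make order $K$ disjoint discoveries. By Theorem 4.1, LPD needs only a constant.

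## 5 Discussion

Three questions remain open. The first is computational. A largest certificate solves a maximum independent set problem, and we do not know whether the boundary is attainable in polynomial time for $d\ge2$. Theorem 3.5 ensures that an approximate search can lose power but not validity.

The second concerns calibration. The constant $C_d$ can be traced through the proofs, but it is large, and the weights of Lemma 3.2 are conservative. A practical version would need a sharper calibration.

The third is geometric. For $d\ge4$ and unequal middle side lengths, (2) remains sufficient, but we have not shown it to be necessary. Curved edges are not covered by our results.

## References

Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* 39.

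Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

Hammersley, J. M. (1972). A few seedlings of research. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1.

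Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant.* Interscience.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.

Kou, J. and Walther, G. (2022). Large-scale inference with block structure. *Ann. Statist.* 50.

Mor Waknin, K. and Shkolnisky, Y. (2026). Multiple testing for detecting rotated templates in Gaussian noise. arXiv:2611.39638.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Onsager, L. (1949). The effects of shape on the interaction of colloidal particles. *Ann. N. Y. Acad. Sci.* 51.

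Perone Pacifico, M., Genovese, C., Verdinelli, I. and Wasserman, L. (2004). False discovery control for random fields. *J. Amer. Statist. Assoc.* 99.

Samotij, W. (2015). Counting independent sets in graphs. *European J. Combin.* 48.

Siegmund, D. O., Zhang, N. R. and Yakir, B. (2011). False discovery rate for scanning statistics. *Biometrika* 98.

Unterberger, A. and Upmeier, H. (1994). The Berezin transform and invariant differential operators. *Comm. Math. Phys.* 164.

Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* 38.

## Appendix A. Proof of Theorem 3.3

Among many windows through one point, most couples have very different shapes and therefore a small intersection. A large family must then contain very many overlapping couples, and a graph with this property has few independent sets. The three subsections carry out these steps.

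### A.1 An Inequality for Positive Definite Matrices

On positive definite matrices, define
$$\nu(dA)=(\det A)^{-(d+1)/2}\,dA,\qquad \sigma(A,B)=\frac{\det\{(A+B)/2\}^{1/2}}{(\det A\det B)^{1/4}}.$$
Both are invariant under the maps $A\mapsto LAL^\top$ with $L$ invertible. In particular, $c_0=\nu\{A:A\approx B\}\in(0,\infty)$ does not depend on $B$. Put $\Psi(y)=y^{d-1}\log^{2d}(ey)$.

The following estimate belongs to classical analysis on symmetric cones (Faraut and Korányi, 1994; cf. Unterberger and Upmeier, 1994). We give a direct proof.

**Lemma A.1.** For $y\ge1$ and measurable $F\ge0$,
$$\iint F(A)F(B)\,1\{\sigma(A,B)\le y\}\,d\nu\,d\nu\le C\,\Psi(y)\int F^2\,d\nu.$$

*Proof.* Let $\epsilon=1/\log(ey)$ and $q=(d-1)/2+\epsilon$. Then $1\{\sigma\le y\}\le e^2y^{d-1}\sigma^{-2q}$. Write $B=LL^\top$ for the Cholesky factorization, with $L$ lower triangular, and define
$$g(B)=\prod_jl_{jj}^{2r_j},\qquad r_j=(2j-d-1)/4.$$
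For lower triangular $L$ with positive diagonal, $g(LBL^\top)=g(LL^\top)g(B)$. By invariance,
$$\int\sigma(A,B)^{-2q}g(B)\,\nu(dB)=Jg(A),\qquad J=\int\sigma(I,B)^{-2q}g(B)\,\nu(dB).$$
The inequality $2F(A)F(B)\le F(A)^2g(B)/g(A)+F(B)^2g(A)/g(B)$ now gives
$$\iint F(A)F(B)\sigma(A,B)^{-2q}\,d\nu\,d\nu\le J\int F^2\,d\nu.$$
It remains to show that $J\le C\epsilon^{-2d}$.

The Cholesky Jacobian (Muirhead, 1982, Chapter 2) gives $d\nu=2^d\prod_jl_{jj}^{-j}\,dL$. Hence, for $b_j>(j-1)/2$,
$$\int e^{-\operatorname{tr}B}\prod_jl_{jj}^{2b_j}\,\nu(dB)=\pi^{d(d-1)/4}\prod_j\Gamma\Big(b_j-\frac{j-1}2\Big).\tag{6}$$
For $b_j\equiv q$, call this value $\Gamma_d(q)$. It is bounded below by a positive constant. For $b_j=q/2+r_j$, the value is $\Gamma_*=\pi^{d(d-1)/4}\Gamma(\epsilon/2)^d$. By invariance,
$$\det(I+B)^{-q}=\Gamma_d(q)^{-1}\int e^{-\operatorname{tr}\{X(I+B)\}}(\det X)^q\,\nu(dX).$$
Therefore
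$$J=\frac{2^{dq}}{\Gamma_d(q)}\int e^{-\operatorname{tr}X}(\det X)^q\Big[\int e^{-\operatorname{tr}(XB)}(\det B)^{q/2}g(B)\,\nu(dB)\Big]\nu(dX).$$
Write $X=U^\top U$ with $U$ lower triangular and of positive diagonal. Substituting $UBU^\top$ for $B$ and using (6), the bracket equals $\Gamma_*\prod_ju_{jj}^{-q-2r_j}$.

What remains is $\int e^{-\operatorname{tr}X}\prod_ju_{jj}^{q-2r_j}\,\nu(dX)$. Reversing the order of the coordinates turns $U^\top$ into a lower Cholesky factor, and $r_{d+1-j}=-r_j$. This integral is therefore also $\Gamma_*$. Thus $J=2^{dq}\Gamma_*^2/\Gamma_d(q)\le C\epsilon^{-2d}$. ∎

### A.2 Large Families Have Many Overlaps

A packing of size $k$ in $\mathcal U$ forces $k\lambda v\le|S|$, so we may assume $s\ge1$. By monotone convergence we may take $\mathcal U$ finite.

Replace each $t$ by $\lfloor Nw_t\rfloor$ copies, where $N$ is a large integer. For every $x$ and $A$, at most $N$ members then satisfy $x\in W_t$ and $\Sigma_t\approx A$. Copies overlap one another, so the number of packings of size $k$ becomes $\sum_{\mathcal P}\prod_{t\in\mathcal P}\lfloor Nw_t\rfloor$. It suffices to bound this number by
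$$\{CNs\Psi(s)\}^k,\tag{7}$$
since we can then divide by $N^k$ and let $N\to\infty$.

**Lemma A.2.** There are constants $C_1,c_1$ with the following property. If $y\ge1$ and a subfamily $\mathcal V$ has at least $C_1Nks\Psi(y)$ members, then one of them overlaps at least $c_1y|\mathcal V|/(ks)$ members of $\mathcal V$, itself included.

*Proof.* Let $\mathcal V_x=\{t\in\mathcal V:x\in W_t\}$ and $F(A)=\#\{t\in\mathcal V_x:\Sigma_t\approx A\}$. Then $F\le N$ and $\int F\,d\nu=c_0|\mathcal V_x|$. If $A\approx A'$ and $B\approx B'$, then $\sigma(A,B)\le2^d\sigma(A',B')$. Lemma A.1, applied at $2^dy$, therefore gives
$$\#\{(t,t')\in\mathcal V_x^2:\ \sigma(\Sigma_t,\Sigma_{t'})\le y\}\le\tfrac12C_1N\Psi(y)\,|\mathcal V_x|\tag{8}$$
for a suitable $C_1$.

Next let $A=\Sigma_t$ and $B=\Sigma_{t'}$. The difference $z$ of two points of $W_t\cap W_{t'}$ satisfies $z^\top\frac12(A^{-1}+B^{-1})z\le4d^2$. Since $A^{-1}+B^{-1}=A^{-1}(A+B)B^{-1}$, computing the volume of this ellipsoid gives
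$$|W_t\cap W_{t'}|\le\frac{(2d)^d\,|\mathbb B|\,(\det A\det B)^{1/4}}{\sigma(A,B)}\le\frac{(2d)^dv}{\sigma(A,B)}.\tag{9}$$

We now use an $L^2$ argument in the manner of Córdoba (1977). Let $e(\mathcal V)$ be the number of ordered overlapping couples, and put $I=\int_S|\mathcal V_x|\,dx\ge\lambda v|\mathcal V|$. By Cauchy–Schwarz, (8) and (9),
$$\frac{I^2}{|S|}\le\int_S|\mathcal V_x|^2\,dx\le\tfrac12C_1N\Psi(y)I+\frac{(2d)^dv}{y}\,e(\mathcal V).$$
The assumption on $|\mathcal V|$ gives $I\ge C_1N\Psi(y)|S|$, so the first term on the right is at most $I^2/(2|S|)$. Hence
$$e(\mathcal V)\ge\frac{y\lambda^2v\,|\mathcal V|^2}{2(2d)^d|S|}=\frac{c_1y\,|\mathcal V|^2}{ks},\qquad c_1=\frac1{2(2d)^d}.$$
Some member takes part in at least the average number of these overlaps. ∎

### A.3 Counting the Packings

We use the encoding of Kleitman and Winston (1982); see also Samotij (2015). For $j\ge0$ put $n_j=C_1Nks\Psi(2^js)$. These numbers increase to infinity and satisfy $n_{j+1}\le C_2n_j$.

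Fix an ordering of $\mathcal U$. Given a packing $\mathcal P$ of size $k$, start from $\mathcal V=\mathcal U$. While $|\mathcal V|\ge n_0$, take the first member $t$ of $\mathcal V$ that overlaps the largest number of members of $\mathcal V$, and proceed as follows.

- If $t\notin\mathcal P$, delete $t$ from $\mathcal V$.
- If $t\in\mathcal P$, record $t$ and delete every member that it overlaps, itself included.

The final $\mathcal V$ has fewer than $n_0$ members and contains every unrecorded member of $\mathcal P$.

A step belongs to stage $j$ if it begins with $n_j\le|\mathcal V|<n_{j+1}$. Let $k_j$ be the number of members recorded in stage $j$. By Lemma A.2 with $y=2^js$, each such recording removes at least the fraction $c_12^j/k$ of $\mathcal V$. If $k_j\ge1$, it follows that $c_12^j/k\le1$ and
$$k_j\le1+\frac{k\log C_2}{c_12^j}\le Ck2^{-j}.$$
Consequently $\sum_j(j+1)k_j\le C_3k$.

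Fix the numbers $(k_j)$ and let $k_*=k-\sum_jk_j$. The run can be replayed from the recorded members. Thus the set $\mathcal V$ at the start of any stage, and the final $\mathcal V$, are determined by the members recorded earlier. The number of packings with these $(k_j)$ is therefore at most
$$\frac{n_0^{k_*}}{k_*!}\prod_j\frac{n_{j+1}^{k_j}}{k_j!}\le n_0^k\,(2C_2)^{C_3k}\,\frac1{k_*!}\prod_j\frac{2^{-(j+1)k_j}}{k_j!}.$$
Summing over $(k_j)$ by the multinomial theorem gives at most $n_0^k(2C_2)^{C_3k}2^k/k!\le(Cn_0/k)^k$. This is (7), and Theorem 3.3 follows. ∎

## Appendix B. Proofs of Lemma 3.2, Proposition 3.4 and Theorem 4.1

### B.1 Proof of Lemma 3.2

Let $\mathcal G$ be a maximal set of positive definite matrices of which no two satisfy $G\approx G'$. The sets $\{A:2^{-1/2}G\preceq A\preceq2^{1/2}G\}$, $G\in\mathcal G$, are disjoint and have equal positive $\nu$-measure. So $\mathcal G$ is countable, and for each $C$ the number of $G\in\mathcal G$ with $A/C\preceq G\preceq CA$ is bounded uniformly in $A$.

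For $G\in\mathcal G$ and integers $r,m\ge1$, include every pair $t$ such that

- each side is a polytope with at most $m$ vertices, all in $r^{-1}G^{1/2}\mathbb Z^d$;
- $G^{-1/2}W_t$ contains a ball of radius $1/2$ and has diameter at most $3d$.

Give this pair the weight $c\,2^{-m}r^{-2}(7dr)^{-2dm}$.

To check leanness, fix $x$ and $A$. By the comparison in Section 2, only boundedly many $G$ admit a pair with $\Sigma_t\approx A$. Given $(G,r,m)$, the condition $x\in W_t$ leaves at most $(7dr)^d$ possible vertices, and hence at most $(7dr)^{2dm}$ pairs. The family is therefore lean if $c$ is small enough.

Now take an $m$-regular pair with window $W$. Choose $G\in\mathcal G$ with $G\approx\Sigma(W)$ and work in the coordinates $G^{-1/2}x$. There $W$ contains a ball of radius $2^{-1/2}$ and has diameter at most $3d$. Let $P$ be either side. Its volume is at least $c/m$, so by John's theorem it contains a ball $z+r_0\mathbb B$ with $r_0=c'/m$. Put $P_\epsilon=\epsilon z+(1-\epsilon)P$. Convexity gives
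$$P_{2\epsilon}+\epsilon r_0\mathbb B\subset P_\epsilon,\qquad P_\epsilon+\epsilon r_0\mathbb B\subset P.$$
Take $r=\lceil d^{1/2}/(\epsilon r_0)\rceil$. Round the vertices of $P_\epsilon$ to $r^{-1}\mathbb Z^d$ and let $P'$ be their convex hull. Rounding changes the support function by at most $\epsilon r_0$, so $P_{2\epsilon}\subset P'\subset P$. Hence $|P'|\ge(1-2d\epsilon)|P|$.

Let $t$ consist of the two rounded sides. Every point of $W$ is within distance $6d\epsilon\le1/5$ of $W_t$. So $W_t$ contains a ball of radius $2^{-1/2}-1/5>1/2$, and $t$ belongs to the family. Since $r\le Cm/\epsilon$, its weight is at least $\epsilon^{C(d,m)}$. Finally, $W$ and $W_t$ are sandwiched by the same $G$, which gives the bound on $h_k$. ∎

### B.2 Proof of Proposition 3.4

With $\ell$ as in (2), call $t$ *round* if $\log\omega(W_t)<(d-1)\ell$. Divide the remaining pairs into classes $i\in\mathbb Z$ according to $k|W_t|\in(2^{-i-1},2^{-i}]$. The round pairs form one more class, labelled $*$. We claim that, for $1\le n\le k$, the weighted sum over packings of size $n$ within class $i$ is at most
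$$(\beta_ik/n)^{(d+1)n},\qquad\text{where }\beta_*+\sum_{i\in\mathbb Z}\beta_i\le C.\tag{10}$$

In class $i\in\mathbb Z$ we have $h_k=d\ell$, so $u_k\le C2^{-di_+}(1+i_+)^{-(4d+2)}$. Apply Theorem 3.3 with $S=[0,1]^d$, $\lambda=1/2$ and $v=2^{-i}/k$. Then $s=2^{i+2}k/n$, and when $s\ge1$,
$$\log^{2d}(es)\le C(1+i_+)^{2d}\,k/n.$$
The weighted sum is therefore at most
$$\{C\,2^{d(i-i_+)}(1+i_+)^{-2(d+1)}(k/n)^{d+1}\}^n.$$
This gives (10) with $\beta_i=C(1+|i|)^{-2}$.

A round pair has $u_k(W_t)\le Ck|W_t|F(\Sigma_t)$, where
$$F(A)=\omega(A)^{-1}\big[1+|\log\{k(\det A)^{1/2}\}|+\log\omega(A)\big]^{-(4d+2)}.$$
The function $F$ changes by at most a constant factor under $\approx$. Leanness therefore gives, for each $x$,
$$\sum_{t:\,x\in W_t}w_tF(\Sigma_t)\le \frac{C}{c_0}\int F(A)\sum_{t:\,x\in W_t,\ \Sigma_t\approx A}w_t\ \nu(dA)\le C\int F\,d\nu.$$
Let $e^{2z_1}\ge\dots\ge e^{2z_d}$ be the eigenvalues of $A$. By the eigenvalue Jacobian (Muirhead, 1982, Chapter 3), the image of $\nu$ has density proportional to
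$$\prod_{i<j}(e^{z_i-z_j}-e^{z_j-z_i})\le\omega(A).$$
Thus
$$\int F\,d\nu\le C\int_{z_1\ge\dots\ge z_d}\Big(1+\Big|\log k+\sum_iz_i\Big|+z_1-z_d\Big)^{-(4d+2)}dz\le C.$$
Integrating over $x\in[0,1]^d$ gives $\sum_{t\text{ round}}w_tu_k(W_t)\le Ck$. The weighted sum over sets of $n$ round pairs is then at most $(Ck)^n/n!$, which implies (10) for the class $*$.

Finally, split a packing of size $j$ into its classes, with sizes $n_i$. Since $n^n\ge n!$, the total is at most
$$\Big\{\sum_{(n_i)}\prod_i\frac{(\beta_ik)^{n_i}}{n_i!}\Big\}^{d+1}=\Big\{\frac{(k\sum_i\beta_i)^j}{j!}\Big\}^{d+1}\le(C_dk/j)^{(d+1)j}.\qquad∎$$

### B.3 Proof of Theorem 4.1

Here constants may also depend on $m$, $\alpha$ and $\theta_0$. Write $h_i=h_K(W_i)$. Let $t_i$ be the approximation of the $i$th edge from Lemma 3.2, with $\epsilon=1/\{30d(1+h_i)\}$. The $t_i$ form a packing. Since $f$ is constant on each side of the edge,
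$$|\theta_{t_i}|\ge(1-2d\epsilon)\mathcal E_i\ge(2h_i)^{1/2}-1+b/2.$$
Also $h_{K/2}(W_{t_i})\le h_i+C$, so
$$\gamma w_{t_i}u_{K/2}(W_{t_i})\ge e^{-h_i}(2+h_i)^{-C}.$$

Say that $t_i$ *passes* if $p_{t_i}$ is at most the left side of this inequality. We have $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and
$$\{2h_i+2C\log(2+h_i)\}^{1/2}\le(2h_i)^{1/2}+C'.$$
So $t_i$ passes whenever $|Z_{t_i}|\ge(2h_i)^{1/2}+C'+\theta_0$. For $b$ large enough, this fails with probability at most $\eta^2$. By Markov's inequality, with probability at least $1-\eta$ the set $\mathcal A$ of passing pairs has at least $(1-\eta)K>K/2$ members.

On this event $\mathcal A$ is a certificate, so $R\ge|\mathcal A|$. Suppose that some $\mathcal A'\subset\mathcal A$ overlapped fewer than $|\mathcal A'|$ reported pairs. Replacing those pairs by $\mathcal A'$ would give a larger packing. It would be a certificate because $u_k$ is nondecreasing in $k$, contradicting maximality. Hall's theorem therefore provides the matching.

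Finally, $\min(T,K)\ge(1-\mathrm{FDP})\min(R,K)$. By Theorem 3.5, the power is at least $(1-\eta)(1-\eta-\alpha)\ge1-\alpha-2\eta$. ∎

## Appendix C. Proofs for Sections 4.2 and 4.3

### C.1 A Least Favourable Prior

For $\tau\in[0,1]$, let $\pi_\tau$ be the law of
$$W=z+D^{1-\tau}VD^\tau Q,$$
where $z$ is uniform on $[\frac14,\frac34]^d$ and $V$ is independent and uniform on $\mathcal M$. This is a brick, because $D^{1-\tau}VD^{\tau-1}\in\mathcal M$. The parameter $\tau$ controls how much the orientations vary. Write $\chi(W,W')=|W\cap W'|/v$.

**Lemma C.1.** Fix $W'$ in the support of $\pi_\tau$, let $W\sim\pi_\tau$, and let $y\ge1$. Then

1. $\operatorname{pr}(\chi>0)\le C_4v\rho^\tau$;
2. $E\chi\le2^dv$;
3. $E[\chi\,1\{\chi>1/y\}]\le2^dv\,y^{d(d-1)/2}\rho^{-\tau(d-1)}$.

*Proof.* Let $V'$ be the matrix of $W'$. Given $V$, an overlap requires $z$ to lie in a set of volume $v^{1-\tau}|VD^\tau Q+V'D^\tau Q|$. This Minkowski sum is a zonotope with $2d$ generators, two of length at most $d^{1/2}a_i^\tau$ for each $i$. Its volume is the sum of the absolute determinants of all $d$-subsets of generators. For $d\ge2$, Hadamard's inequality bounds each determinant by $C(a_1^2a_2^{d-2})^\tau=C(\rho v)^\tau$. The equality uses the assumption on the middle side lengths. The bound $C(\rho v)^\tau$ is immediate for $d=1$. This proves the first claim.

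For any two sets of volume $v$, the volume of their intersection integrates to $v^2$ over translations of one of them. Since $z$ has density $2^d$, we get $E(\chi\mid V)\le2^dv$. This proves the second claim.

For the third, note that $\chi=|\{q\in Q:Hq+z''\in Q\}|$ for some $z''$, where $H=D^{-\tau}V'^{-1}VD^\tau$. Integrating first over $q_j$ shows that $\chi\le1/|H_{ij}|$. Hence $\chi>1/y$ requires
$$|(V'^{-1}V)_{ij}|<y(a_i/a_j)^\tau\qquad\text{for all }i>j.$$
Left multiplication by $V'^{-1}$ preserves Lebesgue measure on unit lower triangular matrices. This condition on $V$ therefore has probability at most $y^{d(d-1)/2}\rho^{-\tau(d-1)}$. Combining this with the bound on $E(\chi\mid V)$ finishes the proof. ∎

Take $C_4\ge1$. For small $\phi$, choose $\tau$ so that $\rho^\tau=\min\{\rho,1/(2C_4\phi)\}$. Then
$$\operatorname{pr}(\chi>0)\le\frac1{2K},\qquad \phi\,\rho^{-\tau(d-1)}\le Ce^{-h}.\tag{11}$$
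Draw $W_1,\dots,W_K$ independently from $\pi_\tau$, conditioned on forming a packing. By (11) this event has positive probability. We obtain a prior on $\mathcal F$.

**Lemma C.2.** Suppose $\phi$ is small and $\mathcal E\le(2h)^{1/2}-2d(\log h)^{1/2}$. Under this prior, every data-dependent function $g\ge0$ with $\|g\|\le1$ satisfies
$$E\langle g,|f|\rangle\le C\,\mathcal E K^{1/2}(\phi+h^{-2})^{1/2}.$$

*Proof.* We use a truncated second moment argument, one brick at a time. Put $x=2d(\log h)^{1/2}$ and $\xi_i=\int\psi_{W_i}\,d\xi$. We have $\langle g,|f|\rangle=\mathcal E\sum_i\langle g,|\psi_{W_i}|\rangle$, and the functions $|\psi_{W_i}|$ are orthonormal. Hence
$$E\sum_{i:\,\xi_i>x}\langle g,|\psi_{W_i}|\rangle\le\{K\bar\Phi(x)\}^{1/2}\le K^{1/2}h^{-1}.\tag{12}$$

For the other terms, condition on $W_2,\dots,W_K$, and call a brick *free* if it overlaps none of them. By (11), free bricks have $\pi_\tau$-measure at least $1/2$. The conditional law of $W_1$ thus has density at most $2$ with respect to $\pi_\tau$.

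Let $E_0$ denote expectation under the signal $\mathcal E\sum_{i\ge2}\psi_{W_i}$. Adding a free brick $W$ has likelihood ratio $\Lambda_W=\exp(\mathcal EZ_W-\mathcal E^2/2)$. The event $\xi_1\le x$ is the event $\Lambda_{W_1}\le\Lambda^*$, where
$$\Lambda^*=e^{\mathcal E^2/2+x\mathcal E}\le e^{h-x^2/2}=e^hh^{-2d^2}.$$
Define the random function
$$U=\int_{\text{free}}|\psi_W|\,\Lambda_W1\{\Lambda_W\le\Lambda^*\}\,\pi_\tau(dW).$$
A change of measure gives
$$E\big[\langle g,|\psi_{W_1}|\rangle1\{\xi_1\le x\}\mid W_2,\dots,W_K\big]\le2E_0\langle g,U\rangle\le2(E_0\|U\|^2)^{1/2}.\tag{13}$$

For free $W$ and $W'$ we have $\langle|\psi_W|,|\psi_{W'}|\rangle=\chi$. The product of their truncated likelihood ratios has $E_0$-expectation at most $\min(e^{\mathcal E^2\chi},\Lambda^*)$. When $\chi\le1/(2h)$, the first of these bounds is at most $e$. Lemma C.1 with $y=2h$, followed by (11), gives
$$K\,E_0\|U\|^2\le2^d\phi\,\big\{e+\Lambda^*(2h)^{d(d-1)/2}\rho^{-\tau(d-1)}\big\}\le C(\phi+h^{-2}).$$
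By exchangeability, (13) applies to each of the $K$ bricks. Summing these bounds and adding (12) proves the lemma. ∎

### C.2 Proof of Theorem 4.2

The first part follows from Theorem 4.1 and $|h_K(W)-h|\le C$.

For the second part, let $g=R^{-1/2}\sum_t|\psi_t|$, where the sum is over the reported packing, and let $g=0$ if $R=0$. Then $\|g\|\le1$ and $\theta_0T/(R\vee1)^{1/2}\le\langle g,|f|\rangle$. Since $\mathcal E^2\le2h$ and $\log(1/\phi)\le h\le d\log(1/\phi)$, Lemma C.2 gives
$$E\{T/(R\vee1)^{1/2}\}\le C\theta_0^{-1}K^{1/2}(h\phi+h^{-1})^{1/2}=o(K^{1/2}).$$

Fix $\beta\in(0,1)$. On the event $\mathrm{FDP}\le1-\beta$ we have $T\le\beta^{-1}T^2/(R\vee1)=o_P(K)$. By Markov's inequality, the complementary event has probability at most $\alpha/(1-\beta)$. The power averaged over the prior is therefore at most $\alpha/(1-\beta)+o(1)$. Letting $\beta\to0$ completes the proof. ∎

### C.3 Proof of Theorem 4.3

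*Below the boundary.* Apply Lemma C.2 to $g=|\hat f|/\|\hat f\|$, with $g=0$ if $\hat f=0$. Since $\|f\|^2=K\mathcal E^2$, the variable $\zeta=\langle g,|f|\rangle/\|f\|\in[0,1]$ has $E\zeta\to0$. Moreover $\|\hat f-f\|^2\ge(1-\zeta^2)\|f\|^2$, so the relative risk is at least $1-o(1)$. The zero estimator has relative risk $1$.

*Above the boundary.* Put $b=\min\{\mathcal E-(2h)^{1/2},\mathcal E^{1/2}\}$, so that $b\to\infty$. Let $\mathcal U$ consist of the approximations to all bricks given by Lemma 3.2, with $\epsilon=1/(30d\mathcal E)$. For large $\mathcal E$, every $t\in\mathcal U$ satisfies
$$|W_t|\le v,\qquad|\psi_t|\le2v^{-1/2},\qquad w_t\ge\mathcal E^{-C},\qquad w_tu_K(W_t)\ge e^{-h}\mathcal E^{-C}.$$
Since $|f|\le\mathcal Ev^{-1/2}$, we also have $|\theta_t|\le\mathcal E$.

Call $t\in\mathcal U$ *active* if $Z_t\ge\mathcal E-b/2$. Let $\mathcal P$ be a largest packing of at most $K$ active pairs, and set $\hat f=\mathcal E\sum_{t\in\mathcal P}\psi_t$. The approximations to the true bricks have $\theta_t\ge\mathcal E-1$, so each is active with probability tending to one. Hence $|\mathcal P|=K\{1-o_P(1)\}$.

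Call an active pair *bad* if $\theta_t\le\mathcal E-\mathcal E^{2/3}$. Let $S$ be the union of the true bricks, so that $|S|=Kv$. Fix $\eta\in(0,1)$ and put $j=\lceil\eta K\rceil$. We distinguish two kinds of bad pairs.

First suppose $|W_t\cap S|<v/\mathcal E$. Then $|\theta_t|\le2$, so $t$ is active with probability at most
$$e^{-(\mathcal E-b/2-2)^2/2}\le e^{-h-b\mathcal E/4}\le\delta\,w_tu_K(W_t)$$
eventually, where $\delta=\mathcal E^Ce^{-b\mathcal E/4}\to0$. By independence and Proposition 3.4, a packing of $j$ such active pairs exists with probability at most $\{\delta(C_d/\eta)^{d+1}\}^j\to0$.

Next suppose $|W_t\cap S|\ge v/\mathcal E$. Then $t$ is bad with probability at most
$$e^{-\mathcal E^{4/3}/8}\le w_t\,\mathcal E^Ce^{-\mathcal E^{4/3}/8}.$$
Apply Theorem 3.3 to packings of size $j$, with $\lambda=1/\mathcal E$, so that $s\le\mathcal E^2/\eta$. Its bound per body is polynomial in $\mathcal E$. Hence a packing of $j$ such bad pairs also exists with probability tending to zero.

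So $\mathcal P$ has $o_P(K)$ bad members, uniformly over $\mathcal F$. It follows that
$$\langle\hat f,f\rangle=\mathcal E\sum_{t\in\mathcal P}\theta_t\ge K\mathcal E^2\{1-o_P(1)\}.$$
Since $\|\hat f\|^2\le\|f\|^2=K\mathcal E^2$, the relative loss is $o_P(1)$. It is bounded by $4$, so its expectation tends to zero. ∎

### C.4 Proof of Proposition 4.4

Any two bricks containing the same window of $\mathcal T$ have $\chi>1/2$. By Lemma C.1 with $\tau=1$ and $y=2$, the bricks containing a given window therefore have $\pi_1$-measure at most $Cv\rho^{-(d-1)}$. Every brick contains a window, so $|\mathcal T|\ge c\rho^{d-1}/v$.

A packing in $\mathcal T$ has at most $2/v$ members. Thus every pair rejected by IndBH has $p_t\le C\rho^{-(d-1)}$, which requires
$$|Z_t|\ge\{1-o(1)\}\{2(d-1)\log\rho\}^{1/2}.$$
As in Section C.3, $|\theta_t|\le\mathcal E$. For large $K$ this inequality therefore holds with probability at most $\rho^{-(d-1)\eta^2/2}\le K^{-\eta^2\kappa/2}$, independently across the members of any packing.

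Take $k=\lceil K^{1-\eta^2\kappa/(4d)}\rceil$. Apply Theorem 3.3 with $S=[0,1]^d$ and $\lambda=1/2$, so that $s=4/(kv)=K^{\eta^2\kappa/(4d)+o(1)}$. The expected number of packings of $k$ rejected pairs is at most
$$\big\{w^{-1}Cs^d\log^{2d}(es)\,K^{-\eta^2\kappa/2}\big\}^k=\big\{K^{-\eta^2\kappa/4+o(1)}\big\}^k\to0.\qquad∎$$
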